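# Consistency Thresholds for Learning-Augmented Strategyproof $k$-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a correct prediction of all agents' locations can lower the social cost of a randomized strategyproof mechanism for $k$ facilities, if the mechanism must keep a population-independent approximation ratio when the prediction is wrong. For two facilities on the line, consistency arbitrarily close to 1 is known to be possible. We show that this remains true on the line for every $k$, but fails in the Euclidean plane for every $k\ge3$.

In every metric space, consistency $\sigma+\varepsilon$ is attainable with robustness depending only on $k$ and $\varepsilon$. Here $\sigma$ is the worst-case loss from placing one facility at the best agent's location instead of the best point. We prove matching lower bounds in three families of spaces. The optimal consistency is $2-1/p$ in $p$-dimensional Manhattan space for every $k\ge2p$, and $2-2/\ell$ on a union of $\ell$ rays for every $k\ge\ell$. In Euclidean space it converges, as $k\to\infty$, to the mean distance on the unit sphere, which is $4/\pi$ in the plane. Below these thresholds, robustness grows at least linearly with the number of agents (in the Euclidean case, for all sufficiently large fixed $k$). Strategyproofness is in expectation, and we do not claim computational efficiency.

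## 1 Introduction

Facility location is the standard test case for mechanism design without money (Procaccia & Tennenholtz, 2013). Agents report their locations, a planner opens $k$ facilities, and each agent travels to the nearest one. The planner wants a small social cost, meaning total distance, and wants truthful reporting to be a dominant strategy. With several facilities, these aims conflict even on the line.

**Mechanism Design for Multiple Facilities.** For two facilities on the line and $n\ge5$ agents, the best deterministic approximation ratio is $n-2$ (Fotakis & Tzamos, 2014). Randomization gives ratio 4 in every metric space (Lu et al., 2010). Ma & Peng (2026), Jia (2026), and Chan et al. (2026) recently improved this on the line, where the best of their bounds is about 3.519. For three facilities on the line, Aziz et al. (2026) and Jia (2026) obtained ratios 8 and 6. Both showed that their mechanisms become manipulable with four facilities.

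**Learning-Augmented Mechanism Design.** Agrawal et al. (2022) and Xu & Lu (2022) supplied the planner with an unreliable prediction. The approximation ratio under a correct prediction is called *consistency*, and the ratio under an arbitrary prediction is called *robustness*. Consistency can approach 1 with constant robustness for one facility in the plane (Agrawal et al., 2022). Anonymous (2027), the starting point of this paper, proved the same for two facilities on the line. Their randomized mechanism receives a prediction of every agent's location and is $(1+\varepsilon)$-consistent and $O(\varepsilon^{-2})$-robust. They ask what happens in higher dimensions.

These results suggest that a good enough prediction might always remove almost the entire cost of strategyproofness, at a constant price in robustness. We show that it cannot, and we identify the cost that remains.

### 1.1 Our Contributions

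Let $c^*(X,k)$ be the infimum consistency compatible with population-independent robustness for $k$ facilities in a space $X$, given a prediction of the full profile. Table 1 summarizes our results.

- **Upper bound.** In every metric space and for every $k\ge2$, predictions allow a mechanism to match, up to $\varepsilon$, the worst-case guarantee of serving each optimal cluster from its best member (Theorem 4).
- **Lower bound.** In spiders, Manhattan spaces, and Euclidean spaces, no mechanism with sublinear robustness improves on this guarantee by a fixed amount once $k$ is large enough (Theorems 1, 2, and 5). Facilities may be placed anywhere, and the bound holds for any type of prediction.
- **The line is exceptional.** For $k\ge4$, it is the only finite-dimensional normed space that allows near-perfect consistency with population-independent robustness (Theorem 3).

| Space | Facilities | $c^*(X,k)$ |
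|---|---|---|
| Line | $k\ge2$ | $1$ |
| Spider with $\ell$ rays | $k\ge\ell$ | $2-2/\ell$ |
| Manhattan $\mathbb R^p$ | $k\ge2p$ | $2-1/p$ |
| Euclidean plane | $k\ge3$ | between $\frac2k\cot\frac{\pi}{2k}$ and $\frac4\pi$ |
| Euclidean $\mathbb R^p$ | $k\to\infty$ | mean distance on the unit sphere |
| Worst metric space | $k\ge2$ | between $2-2/k$ and $2$ |

*Table 1: Optimal consistency under population-independent robustness.*

The upper bounds use two auxiliary results for which we know no published proof, so we prove both. One is a prediction-free mechanism whose ratio depends only on $k$ (Proposition 1). The other is a sharp bound on the loss from using a cluster's best member (Proposition 2).

**Organization.** Section 2 fixes the model. Section 3 derives the thresholds from the two propositions. Section 4 constructs the prediction-free mechanism, and Section 5 lists open problems. Appendix A contains the incentive analysis, and Appendix B the geometry.

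### 1.2 Additional Related Work

Our upper bound borrows from Anonymous (2027) the idea of giving extra weight to a random nominee who is predicted to be central in her cluster. Our lower bound develops the two-profile argument of Lu et al. (2009) and Ma & Peng (2026), in which one agent reports a distant point. Anonymous (2027) used that argument to exclude consistency exactly 1. We move several agents and obtain a gap that persists however large the robustness constant is.

For general $k$, Fotakis & Tzamos (2013) obtained ratio $n$ on the line. Fotakis & Tzamos (2010) obtained ratio $4k$ when selected agents can be forced to use their own facility. The random arrival order in Section 4 is inspired by Meyerson (2001). Balkanski et al. (2024), Barak et al. (2024), and Chen et al. (2024) study other randomized mechanisms with predictions, for one or two facilities.

The constant $\sigma$ is known in geometry as the *star Steiner ratio*. Fekete & Meijer (2000) determined it for Manhattan distances in dimensions two and three. For Euclidean distances they proved $\sigma\le\sqrt2$ and conjectured the values $4/\pi$ and $4/3$ in those dimensions. Dumitrescu et al. (2008) proved upper bounds of 1.3631 and 1.3833 and extended the conjecture to all dimensions. An abstract by Jung (n.d.) announces $4/3$ for the plane. Proposition 2 gives the conjectured bound.

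## 2 Preliminaries

Let $(X,d)$ be a metric space and let $k\ge2$. A profile is a vector $x\in X^n$, and an outcome is a nonempty set $Y\subseteq X$ of at most $k$ facilities. Write
$$\mathrm{SC}(Y;x)=\sum_i d(x_i,Y),\qquad \mathrm{OPT}(x)=\inf_Y\mathrm{SC}(Y;x).$$

A *spider* with $\ell\ge2$ rays consists of $\ell$ copies of $[0,\infty)$ joined at 0, with the path metric. *Manhattan space* is $\mathbb R^p$ with the $L_1$ norm. For $p\ge2$, let $m_p$ be the expected distance between two independent uniform points of the Euclidean unit sphere in $\mathbb R^p$. Then $m_2=4/\pi$, $m_3=4/3$, and $m_p$ increases to $\sqrt2$.

**Predictions and Strategyproofness.** A mechanism $\mathcal M$ maps reports $x$ and a predicted profile $\hat x\in X^n$ to a random outcome. The prediction does not change when a report changes.

**Definition 1 (Strategyproofness).** $\mathcal M$ is strategyproof if, for all $x,\hat x$, every agent $i$, and every $z\in X$,
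$$\mathbb E\,d(x_i,\mathcal M(x;\hat x))\le \mathbb E\,d(x_i,\mathcal M(z,x_{-i};\hat x)).$$

**Definition 2 (Consistency and Robustness).** $\mathcal M$ is $C$-consistent if its expected social cost is at most $C\cdot\mathrm{OPT}(x)$ whenever $\hat x=x$. It is $R$-robust if this cost is at most $R\cdot\mathrm{OPT}(x)$ for all $x,\hat x$. We define $c^*(X,k)$ as the infimum of those $C$ for which some strategyproof mechanism is $C$-consistent and $R$-robust for all $n$, with one finite $R$.

**Definition 3 (Star Steiner Ratio).** $\sigma(X)$ is the least $\sigma\ge1$ such that every finite nonempty multiset $P$ in $X$ has a member $a$ with
$$\sum_{q\in P}d(a,q)\le\sigma\sum_{q\in P}d(y,q)\quad\text{for all }y\in X.$$

Comparing $y$ with the member nearest to it shows that $\sigma(X)\le2$. Both of our bounds use the following standard fact (Lu et al., 2010; Anonymous, 2027).

**Lemma 1 (Colocated Agents).** *Under a strategyproof mechanism, agents who share a location $o$ cannot lower the expected distance from $o$ to the outcome by jointly changing their reports.*

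*Proof.* Replace the reports in sequence. Before each replacement, the agent concerned reports $o$, so Definition 1 applies to that step. □

## 3 Tight Consistency Thresholds

Say that consistency $C$ *forces linear robustness* for $(X,k)$ if every strategyproof mechanism that is $C$-consistent on $n$ agents has robustness $\Omega(n)$. The implied constant may depend on $X$, $k$, and $C$.

**Theorem 1.** *Let $X$ be Euclidean $\mathbb R^p$ with $p\ge2$. For every $k\ge3$,*
$$1<\frac2k\cot\frac{\pi}{2k}\le c^*(X,k)\le m_p,\qquad\text{and}\qquad\lim_{k\to\infty}c^*(X,k)=m_p.$$
*Every $C<\frac2k\cot\frac\pi{2k}$ forces linear robustness. So does every $C<m_p$, for all sufficiently large $k$.*

**Theorem 2.** *Let $X$ be a spider with $\ell$ rays, or Manhattan $\mathbb R^p$ with $\ell=2p$. For every $k\ge\ell$, we have $c^*(X,k)=2-2/\ell$, and every smaller consistency forces linear robustness.*

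**Theorem 3.** *Let $X$ be a normed space of finite dimension $p\ge1$, and let $k\ge4$. Then $c^*(X,k)=1$ if and only if $p=1$.*

For example, with three facilities in the plane, any consistency below $2/\sqrt3\approx1.155$ forces linear robustness. We prove the three theorems at the end of this section.

### 3.1 Upper Bound

The next two propositions are proved in Section 4 and Appendix B, respectively.

**Proposition 1.** *Every metric space admits a prediction-free strategyproof $k$-facility mechanism with approximation ratio $\rho_k=k^{O(k^2)}$, for all $n$.*

**Proposition 2.** *For the spaces of Theorem 1, $\sigma(X)\le m_p$. For the spaces of Theorem 2, $\sigma(X)\le2-2/\ell$.*

**Theorem 4.** *For every metric space $X$, every $k\ge2$, and $0<\varepsilon\le1$, some strategyproof mechanism with full-profile predictions is $(\sigma(X)+\varepsilon)$-consistent and $73\rho_k^2/\varepsilon^2$-robust for all $n$.*

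We use the prediction only to decide whose reports are counted many times.

**Definition 4 (Cloned Nominees).** Put $\alpha=\varepsilon/12$ and $L=\lceil5\rho_k/\varepsilon\rceil$.

1. Partition the agents into at most $k$ groups whose optimal one-facility costs under $\hat x$ sum to $\mathrm{OPT}(\hat x)$.
2. In each group $G$, give agent $i$ the score $\sum_{j\in G}d(\hat x_i,\hat x_j)$. Draw a nominee $j_G$ uniformly from the $\lceil\alpha|G|\rceil$ agents of lowest score.
3. Add $L|G|$ copies of the *report* of each nominee $j_G$. Run the mechanism of Proposition 1 on the enlarged profile $x^+$.

Ties in the first two steps are broken independently of the reports.

**Lemma 2.** *Every possible nominee of $G$ has score at most $\sigma(X)+\varepsilon/2$ times the optimal one-facility cost of $G$ under $\hat x$.*

*Proof.* Write $\sigma=\sigma(X)$. Remove the $\lceil\alpha|G|\rceil-1$ agents of lowest score, leaving $G'$. Let $a\in G'$ be the member given by Definition 3 for $G'$. No possible nominee has a higher score than $a$.

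Fix $y\in X$ and put $\Gamma=\sum_{j\in G}d(y,\hat x_j)$. Summing the triangle inequality over $G'$ gives $|G'|\,d(\hat x_a,y)\le(\sigma+1)\Gamma\le3\Gamma$. Moving a facility from $y$ to $\hat x_a$ multiplies the cost of $G'$ by at most $\sigma$. It adds at most $3\alpha\Gamma/(1-\alpha)\le6\alpha\Gamma$ to the cost of the removed agents. So the score of $a$ is at most $(\sigma+\varepsilon/2)\Gamma$. □

*Proof of Theorem 4.* The nominees do not depend on the reports. Once they are fixed, a misreport is a joint deviation by colocated copies, so Lemma 1 gives strategyproofness.

Each agent receives at most $L/\alpha$ additional copies in expectation. Evaluating any fixed outcome on $x^+$ therefore gives $\mathbb E\,\mathrm{OPT}(x^+)\le(1+L/\alpha)\mathrm{OPT}(x)$. The robustness is at most $\rho_k(1+L/\alpha)\le73\rho_k^2/\varepsilon^2$.

For consistency, fix the nominees and let $W=\sum_G\sum_{i\in G}d(x_i,x_{j_G})$. Facilities at the nominees serve all copies at no cost, so $\mathrm{OPT}(x^+)\le W$. The output $Y$ thus satisfies $\mathbb E\sum_G L|G|\,d(x_{j_G},Y)\le\rho_kW$. By the triangle inequality,
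$$\mathbb E\,\mathrm{SC}(Y;x)\le W+\mathbb E\sum_G|G|\,d(x_{j_G},Y)\le(1+\varepsilon/5)W.$$
If $\hat x=x$, Lemma 2 gives $W\le(\sigma+\varepsilon/2)\mathrm{OPT}(x)$. Finally, $(1+\varepsilon/5)(\sigma+\varepsilon/2)\le\sigma+\varepsilon$ because $\sigma\le2$. □

Any strategyproof mechanism with a population-independent ratio can replace Proposition 1 here. For three facilities on the line, the mechanism of Jia (2026) allows $\rho_3=6$.

### 3.2 Lower Bound

Suppose a few agents live at a point $o$ surrounded by large groups. Robustness requires a facility near each large group, which leaves none for $o$. If the few agents report distant points, they draw away all but one of these facilities. The best place for the remaining one is now $o$, but putting it there would reward the lie.

**Definition 5 (Surrounded Point).** A point $o$ is *surrounded with value $A>0$* by distinct points $v_1,\dots,v_\ell$, where $\ell\ge2$, if each $v_i$ is at distance 1 from $o$ and, for some $\lambda\in[0,1)$,
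$$\varphi(y):=\frac1\ell\sum_i d(y,v_i)\ge A+\lambda\big(d(y,o)-1\big)\quad\text{for all }y\in X.$$

**Theorem 5.** *Let $X$ be unbounded, and let $o$ be surrounded with value $A$ by $\ell\le k$ points with minimum pairwise distance $s$. If a strategyproof mechanism for $n\ge2k$ agents is $C$-consistent and $R$-robust, with $C<A$, then*
$$R\ge\frac{(A-C)\,s\,(n-2k)}{4k^2}.$$

*Proof.* Let $h=\lfloor n/k\rfloor-1$ and $b=n-kh\in[k,2k)$. Put $t_0=1+A/(1-\lambda)$ and
$$T=3\max\{t_0+2,\ \ell h(A+t_0)\}.$$
Choose remote points $z_1,\dots,z_{k-1}$ at distance at least $T$ from $o$ and from each other.

Profile $x$ has $b$ agents at $o$ and $h$ agents at each of the $k$ *heavy sites* $v_1,\dots,v_\ell,z_\ell,\dots,z_{k-1}$. Profile $x'$ is obtained by moving $\ell-1$ agents from $o$ to $z_1,\dots,z_{\ell-1}$. Use the prediction $x'$ on both profiles, and call the random outcomes $Y$ and $Y'$.

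We first apply robustness at $x$. Suppose $w=1-d(o,Y)>0$. Then some heavy site is at distance at least $sw/2$ from $Y$. Otherwise the $k$ heavy sites would use $k$ distinct facilities, and since $s\le2$, every facility would be farther than $1-w$ from $o$. Hence $\mathrm{SC}(Y;x)\ge\frac{hs}{2}(1-d(o,Y))$ for every outcome. Since $\mathrm{OPT}(x)\le b<2k$, Lemma 1 gives
$$\mathbb E\,d(o,Y')\ge\mathbb E\,d(o,Y)\ge1-\frac{4kR}{hs}.\tag{1}$$

Next we show that every outcome $Y'$, with $t=d(o,Y')$, satisfies
$$\mathrm{SC}(Y';x')\ge\ell h\big(A+\lambda(t-1)\big).\tag{2}$$

- If $t\ge t_0$, each agent at a point $v_i$ pays at least $t-1\ge A+\lambda(t-1)$.
- If $t<t_0$ and only one facility lies within $t_0+2$ of $o$, that facility serves every $v_i$. Definition 5 gives (2).
- If $t<t_0$ and at least two facilities lie within $t_0+2$ of $o$, at most $k-2$ remain for the $k-1$ remote points. Some agent then pays at least $T/3\ge\ell h(A+t_0)$.

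Facilities at $o$ and the remote points show that $\mathrm{OPT}(x')\le\ell h$. Consistency, (1), and (2) now give $C\ge A-4kR/(hs)$. The theorem follows from $h\ge(n-2k)/k$. □

The proof only needs some prediction that is correct for $x'$. It therefore also applies to predictions of optimal facilities, or to any other advice.

*Proof of Theorem 1.* Theorem 4 and Proposition 2 give the upper bound. For unit vectors $e\ne v$ and $t\ge0$, projecting $te-v$ onto the direction of $e-v$ gives
$$|te-v|\ge\tfrac{1+t}{2}|e-v|.\tag{3}$$
This also holds for $e=v$.

Let $v_1,\dots,v_k$ be a regular polygon on a unit circle about $o=0$. We claim that $\varphi(y)\ge\varphi(tv_1)$ when $|y|=t$. Expand $|y-v|=(1+t^2-2\langle y,v\rangle)^{1/2}$ in powers of $\langle y,v\rangle$. The series converges absolutely, and its nonconstant coefficients are negative. Write $\langle y,v_i\rangle=t'\cos(2\pi(i-1)/k-\omega)$ with $0\le t'\le t$. The average over $i$ of $\cos^j(2\pi(i-1)/k-\omega)$ is a nonnegative combination of the functions $\cos(qk\omega)$, $q\ge0$. So each average of $\langle y,v_i\rangle^j$ is largest when $t'=t$ and $\omega=0$, which proves the claim.

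By (3), $o$ is therefore surrounded with value $A=\varphi(v_1)=\frac2k\cot\frac\pi{2k}$ and $\lambda=A/2<1$.

For the limit, fix $\varepsilon>0$. Choose distinct unit vectors $v_1,\dots,v_\ell$ whose uniform distribution is within $\varepsilon$ of the uniform distribution on the sphere in transportation distance. Distance from $y$ is 1-Lipschitz, so (3) gives $\varphi(y)\ge m_p(1+|y|)/2-\varepsilon$. Thus $o$ is surrounded with value $m_p-\varepsilon$. Theorem 5 applies to the polygon, and to this configuration for all $k\ge\ell$. □

*Proof of Theorem 2.* Theorem 4 and Proposition 2 again give the upper bound. Describe a point $y$ by $\ell$ nonnegative coordinates. On a spider these are its positions along the rays. In Manhattan space they are the positive and negative parts of its usual coordinates. In both cases $d(y,y')=\sum_j|y_j-y_j'|$.

Let $o$ be the origin and let $v_j$ be the unit point on ray or half-axis $j$. Then $d(y,v_j)\ge1+d(y,o)-2y_j$, so $\varphi(y)\ge1+(1-2/\ell)\,d(y,o)$. Apply Theorem 5 with $A=2-2/\ell$. □

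*Proof of Theorem 3.* Theorem 2 covers $p=1$. For $p\ge2$, take linearly independent extreme points $v,w$ of the unit ball, and use the four points $\pm v,\pm w$. We have $\|v-y\|+\|v+y\|\ge2$. Since $v$ is extreme, equality requires $y$ to be a multiple of $v$. The same holds for $w$, so $\varphi\ge1$, with equality only at 0.

By compactness, $\varphi\ge1+c$ on the sphere of radius $1/2$ for some $c\in(0,1)$. Convexity gives $\varphi(y)\ge1+c(\|y\|-1/2)$ everywhere. Apply Theorem 5 with $A=1+c/2$. □

## 4 A Prediction-Free Mechanism

We now prove Proposition 1. Agents arrive at random times, and an agent opens a facility if she is far enough from all earlier arrivals. The required distance depends on a price, which measures how badly $k-1$ facilities would serve the reports. Earlier agents weigh heavily in this price and later agents weigh lightly. This limits an agent's influence on the facilities she would use if she did not receive her own.

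Put $B=8k$, $M=B^k$, $D=32kM$, and $K=(2D)^k$.

**Definition 6 (Rising-Price Mechanism).** Draw independent uniform times $u_i\in(0,1)$. A *prefix* $P$ is a nonempty initial segment of the arrival order. Let $t_P$ be its last arrival time, and let $d(z,P)=\min_{j\in P}d(z,x_j)$. For $\emptyset\ne F\subseteq G\subseteq X$ with $|G|\le k-1$, define
$$\mathrm{val}_P(F,G)=B^{|F|}\max\Big\{K\max_{j\in P}\frac{d(x_j,F)}{u_j},\ \frac1D\max_{j\notin P}\frac{d(x_j,G)}{u_j}\Big\},$$
where an empty maximum is 0. The *price* of $P$ is $\theta(P)=\inf_{F,G}\mathrm{val}_P(F,G)$. A prefix $P$ *blocks* an agent $i\notin P$ if
$$d(x_i,P)\le\theta(P)\,(2u_i-t_P).$$
An agent is *open* if no prefix blocks her. The outcome consists of the reports of the open agents.

The first agent is always open. Prices are nondecreasing along prefixes, and every agent $j$ satisfies
$$B^{|F|}d(x_j,G)\le D\,u_j\,\mathrm{val}_P(F,G).\tag{4}$$
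For an agent $i$ other than the first, let $P_i$ be the set of earlier agents and put $s_i=d(x_i,P_i)/u_i$. The blocking rule gives
$$i\text{ open}\ \Rightarrow\ s_i>\theta(P_i),\qquad i\text{ blocked}\ \Rightarrow\ s_i\le2\theta(P_i).\tag{5}$$

**Lemma 3 (Coverage).** *For every prefix $P$ and $j\in P$, some open agent $a$ has $u_a\le u_j$ and $d(x_j,x_a)\le\theta(P)u_j/2$.*

*Proof.* Take $(F,G)$ with value $\lambda$, and group the agents of $P$ by their nearest point of $F$. The first agent $i$ in the group of $j$ is within $2\lambda u_j/K$ of $j$. If $i$ is open, stop.

Otherwise, $P_i$ is nonempty and contains nobody from this group. Delete the group's center from $F$ and keep $G$. By (4), this pair shows that $\theta(P_i)\le\lambda/B$. By (5), some agent earlier than $i$ is within $2\lambda u_j/B$ of $i$. Repeat the argument from that agent.

No group is visited twice, so the total distance is at most $(k-1)(2/K+2/B)\lambda u_j\le\lambda u_j/2$. Let $\lambda$ tend to $\theta(P)$. □

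**Lemma 4 (Feasibility).** *At most $k$ agents are open.*

*Proof.* Suppose we can select $k+1$ open agents, and let $I$ contain all but the earliest of them. For $i\in I$, use (5) to choose $(F,G)$ with $\mathrm{val}_{P_i}(F,G)<s_i$. Two of the other $k$ selected agents share a nearest point of $G$. Let $b(i)\in I\setminus\{i\}$ be the later of the two.

If $b(i)$ precedes $i$, both lie in $P_i$, and $s_{b(i)}\le2s_i/K$. Otherwise (4) gives $s_{b(i)}\le2Ds_i$. The map $b$ has a cycle of length at most $k$, and at least one step of this cycle goes backward in time. All $s_i$ are positive, so multiplying along the cycle yields $1\le(2/K)(2D)^{k-1}=1/D$, a contradiction. □

**Lemma 5 (Social Cost).** *The expected social cost is at most $4k^3MK\cdot\mathrm{OPT}(x)$.*

*Proof.* Fix any outcome. Let its nonempty clusters $g$ have centers $c_g$ and sizes $n_g$. Let $r_i$ be agent $i$'s distance to her center, and put $\Gamma=\sum_ir_i$ and $Z=\max_ir_i/u_i$. Call the first agent of $g$ its *leader*, and let $T_g$ be her time.

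Suppose the leader $i$ of $g$ is blocked. Let $F=G$ consist of the other centers. Passing through $c_g$, $x_i$, and the nearest agent earlier than $i$ shows that $d(x_j,G)\le(3Z+s_i)u_j$ for all $j\in g$. By (5),
$$s_i\le2M\max\{KZ,(3Z+s_i)/D\},$$
and hence $s_i\le2MKZ$. So $c_g$ is within $(2MK+2)ZT_g$ of the center of a cluster with an earlier leader.

Iterating, we find for every $g$ a cluster $g'$ with an open leader, $T_{g'}\le T_g$, and $d(c_g,c_{g'})\le\Lambda ZT_g$, where $\Lambda=3kMK$. The output $Y$ therefore satisfies
$$d(c_g,Y)\le\sum_{g'}d(c_g,c_{g'})\mathbf 1\{\Lambda ZT_g\ge d(c_g,c_{g'})\}+\sum_ir_i\mathbf 1\{u_i\le T_g\}.$$

The first arrival time in $g\setminus\{i\}$, taken as 1 if this set is empty, is at least $T_g$. It is independent of $u_i$ and has mean at most $1/n_g$. Thus $\Pr[u_i\le aT_g]\le a/n_g$ for all $a\ge0$. A union bound gives $\Pr[ZT_g\ge t]\le\Gamma/(n_gt)$ for $t>0$.

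It follows that $\mathbb E\,d(c_g,Y)\le(k\Lambda+1)\Gamma/n_g$. The expected social cost is at most $\Gamma+k(k\Lambda+1)\Gamma\le4k^3MK\,\Gamma$. □

**Lemma 6.** *The Rising-Price mechanism is strategyproof.*

The proof fixes everyone else's arrival time and integrates over that of the deviating agent. It appears in Appendix A. Lemmas 4–6 prove Proposition 1.

## 5 Conclusion

With enough facilities, in each family we analyzed, the optimal consistency is approached by using the prediction only to choose whose reports to trust. Placing facilities away from the reports does not lower the threshold.

Several questions remain open. We have not determined the Euclidean value for a fixed $k$, and our lower bound gives nothing for two facilities in the plane. We do not know whether $c^*(X,k)$ tends to $\sigma(X)$ in every normed space, or whether predicted facilities alone suffice for our upper bounds. We have also not optimized the dependence of robustness on $k$ and $\varepsilon$.

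## References

Priyank Agrawal, Eric Balkanski, Vasilis Gkatzelis, Tingting Ou, and Xizhi Tan. Learning-augmented mechanism design: leveraging predictions for facility location. In *EC*, 2022.

Anonymous. Learning-augmented strategyproof mechanisms for two-facility location. Submission to *ICLR*, 2027.

Haris Aziz, Simon Mackenzie, and Mashbat Suzuki. Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

Eric Balkanski, Vasilis Gkatzelis, and Golnoosh Shahkarami. Randomized strategic facility location with predictions. In *NeurIPS*, 2024.

Zohar Barak, Anupam Gupta, and Inbal Talgam-Cohen. MAC advice for facility location mechanism design. In *NeurIPS*, 2024.

Göran Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Arkiv för Matematik*, 3:255–269, 1956.

Hau Chan, Jianan Lin, and Chenhao Wang. Randomized strategyproof facility location: two facilities and beyond. arXiv:2608.22484, 2026.

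Qingyun Chen, Nick Gravin, and Sungjin Im. Strategic facility location via predictions. arXiv:2410.07497, 2024.

Adrian Dumitrescu, Csaba D. Tóth, and Guangwu Xu. On stars and Steiner stars. II. arXiv:0806.4858, 2008.

Sándor Fekete and Henk Meijer. On minimum stars and maximum matchings. *Discrete & Computational Geometry*, 23:389–407, 2000.

Dimitris Fotakis and Christos Tzamos. Winner-imposing strategyproof mechanisms for multiple facility location games. In *WINE*, 2010.

Dimitris Fotakis and Christos Tzamos. Strategyproof facility location for concave cost functions. In *EC*, 2013.

Dimitris Fotakis and Christos Tzamos. On the power of deterministic mechanisms for facility location games. *ACM TEAC*, 2(4), 2014.

Jianhao Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

Woosung Jung. A new upper bound for the Steiner ratio. Project abstract, Society for Science, n.d.

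Pinyan Lu, Yajun Wang, and Yuan Zhou. Tighter bounds for facility games. In *WINE*, 2009.

Pinyan Lu, Xiaorui Sun, Yajun Wang, and Zeyuan Allen Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *EC*, 2010.

Mengfan Ma and Bo Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.

Adam Meyerson. Online facility location. In *FOCS*, 2001.

Ariel D. Procaccia and Moshe Tennenholtz. Approximate mechanism design without money. *ACM TEAC*, 1(4), 2013.

Isaac J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Annals of Mathematics*, 38:787–793, 1937.

Chenyang Xu and Pinyan Lu. Mechanism design with predictions. In *IJCAI*, 2022.

## A The Prediction-Free Mechanism: Proof of Strategyproofness

Consider an agent, numbered 0, with true location $x\in X$ and alternative report $z$. Fix the reports and distinct arrival times of the other agents. We may assume there is at least one other agent.

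The *base run* omits agent 0. Let $S$ be its set of open agents, and let $\theta(P)$, $P_j$, and $s_j$ refer to this run. In *run $(z,u)$*, agent 0 reports $z$ and arrives at time $u$. We ignore the finitely many values of $u$ that cause ties. If $u>t_P$, a base prefix $P$ is also a prefix of this run, with price $\theta^{z,u}(P)\ge\theta(P)$.

Let $f(u)$ and $g(u)$ be the distances from $x$ to the outcomes of runs $(x,u)$ and $(z,u)$. It suffices to show $\int_0^1(f-g)\le0$.

**Step 1: Effects of One Report.** Every other agent who is open in a run with agent 0 belongs to $S$. Indeed, suppose $P$ blocks her in the base run. In the new run, the prefix ending at time $t_P$ contains $P$ and has at least the same price, so it blocks her too. Consequently, for all $u$,
$$g(u)\ge\eta:=\min\{d(x,z),d(x,S)\}.\tag{A.1}$$

Now let $u>t_P$. If $(F,G)$ has base value $\lambda$ for $P$, then agent 0 adds the term
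$$\frac{B^{|F|}d(z,G)}{Du}\le\frac{M\,d(z,P)}{Du}+\frac{\lambda}{KD}$$
to the maximum defining that value. Hence $\theta^{z,u}(P)\le\max\{\theta(P),\,2Md(z,P)/(Du)\}$. If $P$ blocks agent 0, the second entry is at most $(4M/D)\theta^{z,u}(P)$. Since $4M<D$, this forces $\theta^{z,u}(P)=\theta(P)$. Thus, for any report $z$,
$$P\text{ blocks agent }0\iff d(z,P)\le\theta(P)(2u-t_P),\tag{A.2}$$
and a prefix that blocks her keeps its base price.

**Step 2: Early Arrival Times.** Let $\tau$ be the least $u$ for which some base prefix satisfies $t_P\le u$ and $d(x,P)\le\theta(P)(2u-t_P)$. Set $\tau=\infty$ if there is none. By (A.2), $f(u)=0$ for $u<\tau$, so we may assume $\tau<1$.

Let $P^*$ attain $\tau$, and write $t=t_{P^*}$ and $\theta=\theta(P^*)$. For $u>\tau$, this prefix blocks the truthful agent and keeps its price. Lemma 3 gives
$$\eta\le f(u)\le d(x,P^*)+\theta t/2\le\theta(2\tau-t/2).$$
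If $\theta=0$, we are done. Otherwise put $\tau'=\tau+\eta/(2\theta)$. By (A.1),
$$\int_0^{\min\{\tau',1\}}(f-g)\le-\eta\tau+\frac{\eta}{2\theta}\big(\theta(2\tau-t/2)-\eta\big)=-\frac{\eta t}{4}-\frac{\eta^2}{2\theta}.\tag{A.3}$$
We may assume $\tau'<1$. It remains to show that the gain on $(\tau',1)$ is at most $\eta t/4+\eta^2/(2\theta)$.

In the base run, and in any run with $u>t$, an open agent $j\notin P^*\cup\{0\}$ satisfies
$$d(x,x_j)\ge d(x_j,P^*)-d(x,P^*)>2\theta(u_j-\tau).\tag{A.4}$$

On $(\tau',1)$ we may assume $d(x,z)=\eta$. Otherwise some $j\in S$ has $d(x,x_j)=\eta$. Either $j\in P^*$ or (A.4) applies, so $u_j\le\tau'$. Reporting $x_j$ at a time $u>\tau'$ changes no price of a prefix before $j$, because the new term is at most that of $j$. So $j$ stays open, and this report costs at most $\eta\le g(u)$. We can therefore replace $z$ by $x_j$ on this interval.

Now $d(z,P^*)\le\theta(2\tau'-t)$, so agent 0 is blocked in run $(z,u)$ for all $u>\tau'$. Let $h(u)$ be the distance from $x$ to the nearest agent who is open in that run and arrives before $u$. We bound $h-g$ and $f-h$ separately.

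**Step 3: Facilities Opened Later.** Suppose $g(u)<h(u)$. Then $g(u)=d(x,x_j)$ for an agent $j$ who is open in run $(z,u)$ and arrives after $u$. By (5), the prefix before $j$ in this run has price less than $d(x_j,z)/u_j$. Apply Lemma 3 to agent 0 in that prefix. Since she is blocked, it gives an earlier open agent within $d(x_j,z)/2$ of $z$. Hence
$$h(u)\le\eta+\frac{g(u)+\eta}{2}.$$
By (A.4), $g(u)\ge\eta+2\theta(u-\tau')$. Together these give $h(u)-g(u)\le\eta-\theta(u-\tau')$. Therefore
$$\int_{\tau'}^1(h-g)\le\frac{\eta^2}{2\theta}.\tag{A.5}$$

**Step 4: Facilities Opened Earlier.** For $j\in S$ other than the first base agent, let $U_j$ be the set of $u\in(\max\{\tau',u_j\},1)$ such that $j$ is open in run $(z,u)$ but blocked in run $(x,u)$. We claim that, for $u>\tau'$,
$$f(u)-h(u)\le\sum_{j:\,u\in U_j}2s_ju_j.\tag{A.6}$$
Start at the agent $j$ attaining $h(u)$. If she is open in run $(x,u)$, stop. Otherwise $u\in U_j$. Her nearest predecessor is at distance $s_ju_j$, and $\theta^{z,u}(P_j)<s_j$. By Lemma 3, some earlier agent within $2s_ju_j$ of $j$ is open in run $(z,u)$. Move to that agent and repeat. The first agent is open in both runs, so the process ends and proves (A.6).

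Fix $u\in U_j$. Some prefix $P\subseteq P_j$ blocks $j$ in run $(x,u)$ but not in the base run. Thus
$$\theta(P)<e\le\theta^{x,u}(P),\qquad\text{where } e=\frac{d(x_j,P)}{2u_j-t_P}\ge\frac{s_j}{2}>0.$$

We first bound the length of $U_j$. Every pair $(F,G)$ with base value below $e$ must satisfy $B^{|F|}d(x,G)\ge Deu$. It follows that $B^{|F|}d(z,G)\ge Deu-M\eta$. So $\theta^{z,u'}(P)\ge e$ whenever $u_j<u'\le u-M\eta/(De)$, and no such $u'$ lies in $U_j$. As $u\in U_j$ was arbitrary, $U_j$ has measure at most $2M\eta/(Ds_j)$.

Next we show $u_j\le2t$. Otherwise $P^*\subseteq P_j$, so $\theta\le\theta(P_j)<s_j\le2e$. Take $(F,G)$ with base value below $e$ for $P$. Some $i\in P^*$ has $d(x,x_i)\le2\theta u$, and (4) gives $B^{|F|}d(x_i,G)\le Det\le Deu/2$. Hence
$$\frac{B^{|F|}d(x,G)}{Du}\le\frac{2M\theta}{D}+\frac e2\le\Big(\frac{4M}{D}+\frac12\Big)e<e.$$
This contradicts $\theta^{x,u}(P)\ge e$.

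Since $|S|\le k$, integrating (A.6) gives
$$\int_{\tau'}^1(f-h)\le\frac{8kM\eta t}{D}=\frac{\eta t}{4}.\tag{A.7}$$
Adding (A.3), (A.5), and (A.7) proves Lemma 6. □

## B Star Steiner Ratios: Proof of Proposition 2

### B.1 Spiders and Manhattan Spaces

Let $x$ be a uniform member of a finite multiset, and put $\varphi(y)=\mathbb E\,d(y,x)$. In Manhattan space, translate a coordinatewise median to the origin. On a spider, if one open ray contains more than half of the members, some member minimizes $\varphi$ and there is nothing to prove.

We may therefore assume, in the coordinates from the proof of Theorem 2, that $T_j(s):=\Pr[x_j>s]\le1/2$ for all $j$ and all $s\ge0$. Then
$$\varphi(y)-\varphi(0)=\sum_{j=1}^\ell G_j(y_j),\qquad G_j(a)=\int_0^a(1-2T_j(s))\,ds\ge0,$$
so the origin minimizes $\varphi$. Let $t$ be the least value of $\varphi-\varphi(0)$ at a member. We may assume $t>0$.

Put $\beta_j=\mathbb E\min\{G_j(x_j),t\}/t$, so that $\sum_j\beta_j\ge1$. The number $\beta_j$ is the mean of $T_j$ under the probability measure $t^{-1}\mathbf 1\{G_j<t\}\,dG_j$. This measure is carried by the set where $T_j<1/2$. Hence $\beta_j<1/2$, which forces $\ell\ge3$.

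The function $\psi(T)=T/(1-2T)$ is increasing and convex on $[0,1/2)$. Applying Jensen's inequality twice gives
$$\varphi(0)=\sum_j\int_0^\infty T_j\,ds\ge\sum_j\int_{\{G_j<t\}}\psi(T_j)\,dG_j\ge t\sum_j\psi(\beta_j)\ge t\ell\,\psi(1/\ell)=\frac{t}{1-2/\ell}.$$
So some member has cost at most $(2-2/\ell)\varphi(0)$. □

### B.2 Euclidean Spaces

We use two classical facts.

- There is a map $\Phi$ from $\mathbb R^p$ into a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=|y-y'|$ (Schoenberg, 1937).
- Two independent samples from any distribution on the unit sphere of $\mathbb R^p$ have expected distance at most $m_p$ (Björck, 1956).

Fix $N$. Consider at most $N$ points $x_j$, not all zero, with positive weights $\mu_j$ summing to 1. In this subsection, $R\le2$ denotes the supremum of
$$\frac{\min_i\sum_j\mu_j|x_i-x_j|}{\sum_j\mu_j|x_j|}.$$
Any comparison point can be translated to the origin, so it suffices to prove $R\le m_p$. Suppose instead that $R>m_p\ge4/\pi$.

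**Step 1: An Extremal Configuration.** Take a configuration with ratio above $5/4$ and denominator 1. All its points have norm above $1/4$. Move each point of norm above 3 radially to norm 3, and let $\Delta<1$ be the weighted displacement. The denominator falls by $\Delta$. The weighted distance sum falls by at most $\Delta$ at an unmoved point, and it is at least 2 at a moved point. So the ratio does not decrease.

Compactness now gives a maximizer, after we discard zero weights and merge equal points. Its points are distinct and nonzero. Rescale it so that $\sum_j\mu_j|x_j|=1$.

The functions $H_i=\sum_j\mu_j(|x_i-x_j|-R|x_j|)$ are smooth near the maximizer. Their minimum is 0 there and is nowhere positive, even for unnormalized weights. So no direction strictly increases all the $H_i$ that vanish. By separation, some probability vector $\nu$ supported on these indices satisfies $\sum_i\nu_i\nabla H_i=0$.

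Draw $x\sim\nu$ and $x'\sim\mu$ independently. Write $r=|x|$, $r'=|x'|$, and $a=|x-x'|$. The derivatives in the weights give $\mathbb E[a\mid x']=Rr'$. The derivatives in the positions give, for every vector field $w$,
$$\mathbb E\frac{\langle w(x)-w(x'),x-x'\rangle}{a}=R\,\mathbb E\frac{\langle w(x'),x'\rangle}{r'}.\tag{B.1}$$
Here and below, $0/0$ is read as 0.

If $\nu_j=0$, take $w(x_j)=x_j/|x_j|$ and $w=0$ elsewhere. Then (B.1) gives $R\mu_j\le\mu_j$, which is false. So every $H_i$ vanishes, and
$$\mathbb E\,r'=1,\qquad\mathbb E[a\mid x]=R,\qquad\mathbb E[a\mid x']=Rr'.\tag{B.2}$$

**Step 2: Three Identities.** Put
$$\delta=1-\mathbb E\,r,\qquad U=\operatorname{Var}r,\qquad V=\operatorname{Var}r',\qquad J=\mathbb E[1/r],\qquad q=(r-r')^2/a.$$
Use the fields $w(y)=2\langle b,y\rangle y-|y|^2b$ for an arbitrary vector $b$, then $w(y)=|y|y$, and then $w(y)=y/|y|$. The integrands on the left of (B.1) are, respectively,
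$$\langle b,x+x'\rangle a,\qquad\tfrac12(r+r')(a+q),\qquad\tfrac12\big(\tfrac1r+\tfrac1{r'}\big)(a-q).$$
Substituting (B.2) yields
$$\mathbb E\,x=0,\qquad\mathbb E[(r+r')q]=R(\delta+V),\qquad\mathbb E\big[\big(\tfrac1r+\tfrac1{r'}\big)q\big]=R(J-1).\tag{B.3}$$

**Step 3: A Pointwise Bound.** Translate $\Phi$ so that $\mathbb E\,\Phi(x')=0$, and let $\xi=-\frac2R\mathbb E\,\Phi(x)$. By (B.2), two independent $\mu$-samples have mean distance $R$, and two independent $\nu$-samples have mean distance $R(1-\delta)$. Expanding squared norms gives, at every point $y$ of the configuration,
$$\|\Phi(y)\|^2=R/2,\qquad\|\xi\|^2=2\delta/R,\qquad\langle\xi,\Phi(y)\rangle=|y|-1.$$
In particular, $(|y|-1)^2\le\delta$. If $\delta=0$, all points lie on the unit sphere, and then $R\le m_p$. Hence $0<\delta<1$.

Write $e=r-1$ and $e'=r'-1$. The vectors $\Phi(x)-\Phi(x')$ and $\Phi(x)+\Phi(x')$ are orthogonal, with squared norms $a$ and $2R-a$. Bessel's inequality gives $q+(e+e')^2/(2R-a)\le2\delta/R$. Multiplying by $(2R-a)/(2R)$, we obtain
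$$q\le\frac{\delta(2R-a)}{R^2}-\frac{2ee'}{R}.\tag{B.4}$$
Taking conditional expectations gives $\mathbb E[q\mid x]\le\delta/R$ and $\mathbb E[q\mid x']\le\delta r'/R$.

**Step 4: Variance Bounds.** Insert these two estimates into (B.3). The results are $R^2(\delta+V)\le\delta(2-\delta+V)$ and $R^2(J-1)\le\delta(J+1)$. Rearranging each gives
$$\max\{V,\ (1-\delta)J-1\}\le\frac{\delta(2-R^2-\delta)}{R^2-\delta}\le\kappa\delta,\qquad\kappa:=\frac2{R^2}-1<0.234.$$
Since $V\ge0$, we also have $\delta\le2-R^2<0.38$. Using $r\le1+\sqrt\delta$ and $(1+\sqrt\delta)(1-\delta)\le32/27$,
$$U\le(1+\sqrt\delta)\,\mathbb E\frac{(r-\mathbb E r)^2}{r}=(1+\sqrt\delta)(1-\delta)\big((1-\delta)J-1\big)\le0.278\,\delta.$$

**Step 5: The Contradiction.** Let $s=r+r'-a\ge0$. The second identity in (B.3), together with (B.4), gives
$$R(\delta+V)=\mathbb E(r-r')^2+\mathbb E[sq]\le U+V+\delta^2+\frac{\delta}{R^2}\mathbb E[s(2R-a)]-\frac2R\mathbb E[see'].\tag{B.5}$$

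Since $\mathbb E\,x=0$, we have $\mathbb E\,a^2=2-2\delta+\delta^2+U+V\le2$. By (B.2) and Step 4,
$$\begin{aligned}\mathbb E[s(2R-a)]&=2+2R-2R^2-(R+2)\delta+\delta^2+U-(R-1)V\\&\le2+2R-2R^2-R^2\delta.\end{aligned}$$

Next, $\mathbb E[(r+r')ee']=-\delta V$ and $\mathbb E[ae']=RV$. By independence and the Cauchy–Schwarz inequality,
$$-\mathbb E[see']=\mathbb E[(a-R)(r-\mathbb E r)e']-(R-1)\delta V\le\sqrt{(2-R^2)UV}.$$

Substituting both bounds into (B.5) leaves
$$\Big(R+1-\frac2R-\kappa\Big)\delta\le U+2\sqrt{\kappa UV}-(R-1)V.$$
Because $R>4/\pi$, the left side is at least $0.468\,\delta$. With $v=V/\delta\in[0,0.234]$, the right side is at most
$$\big(0.278+2\sqrt{0.234\cdot0.278\,v}-0.27\,v\big)\delta.$$
This expression increases in $v$ on that interval and is below $0.462\,\delta$ at $v=0.234$. Since $\delta>0$, this is a contradiction. Hence $R\le m_p$ for every $N$. □
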